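# A Short Proof of the Centroid Limit for Heavily Regularised SVMs and Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bedo, Sanderson and Kowalczyk showed that ridge regression and the quadratic loss support vector machine, suitably rescaled, approach a centroid classifier as the regularisation constant $C$ tends to $0$. In this paper we prove their theorem by completing a square and comparing the optimal machine with one explicit competitor. A single inequality yields both the limit of the homogeneous part and the limit of the bias, for both losses and every kernel. No derivatives, optimality conditions or support vectors are involved. We also correct a factor of two in the published statement, and prove the companion results for machines with no bias or a penalised bias.

## 1 Introduction

The *centroid classifier* scores a sample by projecting it onto the difference of the two class means. Bedo, Sanderson and Kowalczyk [1] identified it as the $C\to0$ limit of several forms of the *Support Vector Machine* (SVM) and of ridge regression, and used this to speed up feature selection. Their main result [1, Theorem 1] covers two quadratic losses, unequal class weights and an unpenalised bias. Its proof outline bounds the weight vector, solves one stationarity equation for the bias and substitutes the result into the other. It then reduces the SVM to ridge regression by arguing that every sample eventually becomes a support vector.

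Several related limits are known. The linear hinge loss with small $C$ is studied in [2,3,4], and the mean difference appears as the leading term of a series for the least squares SVM in [5]. The closest later work is that of van Rooyen, Menon and Williamson [6, Section 6.3]. They observe that under heavy regularisation a loss acts like its tangent line, whose regularised minimiser is a centroid rule. They obtain convergence in direction for twice differentiable convex potentials without a bias, which leaves out both the free bias and the squared hinge loss.

We combine the tangent line idea of [6] with the standard device of locating a minimiser by comparing its objective with a quadratic (see, e.g., [7]). The point added here is that, for the tangent taken at the best *constant* predictor, the bias cancels from the linear term and is controlled by the non-negative remainder. One comparison then proves the whole theorem. None of the cited results is used in the proofs.

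Section 2 fixes the notation and gives the statements and proofs. Section 3 compares the argument with the earlier ones.

## 2 Theory

Let $(\mathbf x_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i=1,\dots,m$, be a training set with $m_y\ge1$ samples of each label $y$. Let $k$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H$. Since $f(\mathbf x)=\langle f,k(\mathbf x,\cdot)\rangle$, convergence in $\mathcal H$ implies convergence at every point. For $C>0$ and $|B|\le1$, the *regularised risk* of [1] is

$$R[f,b]:=\|f\|^2+C\sum_i p_i\,l\big(1-y_i(f(\mathbf x_i)+b)\big),\qquad p_i:=\frac{1+y_iB}{2m_{y_i}},\tag{1}$$

where $(f,b)\in\mathcal H\times\mathbb R$. The two *quadratic losses* are $l(\xi)=\xi^2$ (ridge regression) and $l(\xi)=\max(0,\xi)^2$ (squared hinge). The *linear loss* is $l(\xi)=\max(0,\xi)$. Class $y$ has total weight $(1+yB)/2$, so

$$\sum_i p_i=1\qquad\text{and}\qquad\sum_i p_i(y_i-B)=0.\tag{2}$$

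The results below hold for any choice of minimisers.¹

### 2.1 The Centroid Classifier

Write $\mu_y:=\frac1{m_y}\sum_{i:\,y_i=y}k(\mathbf x_i,\cdot)$ for the centroid of class $y$. The centroid classifier of [1, Eq. (5)], without its bias term, is

$$g_B:=\sum_i p_iy_i\,k(\mathbf x_i,\cdot)=\frac{1+B}2\,\mu_{+1}-\frac{1-B}2\,\mu_{-1}.\tag{3}$$

Centring the labels in this sum gives

$$h:=\sum_i p_i(y_i-B)\,k(\mathbf x_i,\cdot)=\frac{1-B^2}2\,(\mu_{+1}-\mu_{-1})=(1-B^2)\,g_0.\tag{4}$$

The limit in [1, Theorem 1] is printed as $\frac{1-B^2}2g_0$. This is a slip of normalisation: the sum reached in the proof there is $h$, and the printed constant is correct only if $g_0$ is read as $\mu_{+1}-\mu_{-1}$.

As a check, take the linear kernel on $\mathbb R$, the samples $(1,+1)$ and $(-1,-1)$, and $B=0$, so that $g_0(x)=x$. For $f(x)=wx$, symmetry and convexity give $\min_bR[f,b]=w^2+C\,l(1-w)$. For either quadratic loss the optimum is $w=C/(1+C)$, so $f/C$ tends to $g_0$ rather than $g_0/2$. We therefore state the theorem with the corrected constant.

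### 2.2 Formal Results

**Theorem 1.** *Let $|B|<1$ and let $l$ be either quadratic loss. For each $C>0$ let $(f_{H,C},b_C)$ minimise $R$, and put $f_C:=f_{H,C}+b_C$. Then*

$$\lim_{C\to0^+}\frac{f_{H,C}}C=(1-B^2)\,g_0\ \text{ in }\mathcal H\qquad\text{and}\qquad\lim_{C\to0^+}b_C=B.$$

*In particular, if $B\ne0$ then $|f_C(\mathbf x)/C|\to\infty$ for every $\mathbf x$.*

**Proof.** For $a>0$ and $t\in\mathbb R$, the quantity $d(a,t):=l(a-t)-a^2+2at$ satisfies

$$\min(a^2,t^2)\le d(a,t)\le t^2.\tag{5}$$

Indeed, either $l(a-t)=(a-t)^2$ and $d=t^2$, or else $t>a$ and $d=2at-a^2\in[a^2,t^2]$.

Given $(f,b)$, put $a_i:=1-y_iB>0$ and $t_i:=y_i(f(\mathbf x_i)+b-B)$. The $i$-th loss in (1) is then $l(a_i-t_i)=a_i^2-2a_it_i+d(a_i,t_i)$. By (2) and (4),

$$\sum_i p_ia_it_i=\sum_i p_i(y_i-B)\big(f(\mathbf x_i)+b-B\big)=\langle f,h\rangle .$$

Completing the square therefore gives

$$R[f,b]=\|f-Ch\|^2+C\sum_i p_i\,d(a_i,t_i)+K,\tag{6}$$

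where $K:=C\sum_ip_ia_i^2-C^2\|h\|^2$ does not depend on $(f,b)$.

At the competitor $(f,b)=(Ch,B)$ the first term of (6) vanishes and $t_i^2=C^2h(\mathbf x_i)^2$. Applying (5) to each side of $R[f_{H,C},b_C]\le R[Ch,B]$, we obtain

$$\|f_{H,C}-Ch\|^2+C\sum_i p_i\min(a_i^2,t_i^2)\ \le\ C^3\sum_i p_i\,h(\mathbf x_i)^2,\tag{7}$$

where the $t_i$ are now those of the minimiser.

All terms on the left are non-negative. Dividing (7) by $C^2$ shows that $f_{H,C}/C\to h$, and hence $f_{H,C}\to0$. It also shows that $t_1\to0$, because $p_1$ and $a_1$ are positive constants. Thus $b_C=B+y_1t_1-f_{H,C}(\mathbf x_1)\to B$. Consequently $f_C(\mathbf x)\to B$ for every $\mathbf x$, which gives the last claim. □

The same calculation handles homogeneous machines, for which [1, Theorem 2] is stated without proof. For the linear loss the limit needs a factor $\frac12$ that is missing in [1]; that case is also covered by [6, Section 6.3].

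**Theorem 2.** *Let $|B|\le1$ and let $f_C$ minimise $R[f,0]$. For either quadratic loss, $f_C/C\to g_B$ in $\mathcal H$ as $C\to0^+$. For the linear loss, $f_C/C=g_B/2$ whenever $C\max_i y_ig_B(\mathbf x_i)\le2$.*

**Proof.** Put $t_i:=y_if(\mathbf x_i)$, so that $\sum_ip_it_i=\langle f,g_B\rangle$ by (3). For a quadratic loss,

$$R[f,0]=\|f-Cg_B\|^2+C\sum_ip_i\,d(1,t_i)+\text{const}.$$

Comparing $f_C$ with $Cg_B$ and using (5) gives $\|f_C/C-g_B\|^2\le C\sum_ip_i\,g_B(\mathbf x_i)^2\to0$.

For the linear loss, $l(1-t)=1-t+\max(0,t-1)$, so

$$R[f,0]=\|f-\tfrac C2g_B\|^2+C\sum_ip_i\max(0,t_i-1)+\text{const}.$$

Under the stated condition on $C$, both non-negative terms vanish at $f=\frac C2g_B$, which is therefore the unique minimiser. □

**Corollary 1.** *Let $|B|\le1$, let $(f_{H,C},b_C)$ minimise $R[f,b]+b^2$, and put $f_C:=f_{H,C}+b_C$. As $C\to0^+$, $f_C/C$ converges pointwise to $g_B+B$ for either quadratic loss, and to $(g_B+B)/2$ for the linear loss.*

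**Proof.** The proof of Theorem 2 applies unchanged in the Hilbert space $\mathcal H\oplus\mathbb R$, with $(k(\mathbf x,\cdot),1)$ in place of $k(\mathbf x,\cdot)$. By (2), the sum in (3) becomes $(g_B,B)$. □

## 3 Discussion and Conclusions

The only earlier argument we know of for Theorem 1 in full is the outline in [1]. It has four stages: a preliminary norm bound, the stationarity equation for the bias, the stationarity equation for the weights, and a reduction of one loss to the other. Inequality (7) replaces all four, and its only ingredients are the scalar bound (5) and a completed square. Nothing is lost quantitatively, since (7) gives the $O(\sqrt C)$ error of [1] with an explicit constant:

$$\Big\|\frac{f_{H,C}}C-h\Big\|^2\le C\sum_ip_i\,h(\mathbf x_i)^2 .$$

It also gives $t_1=O(C)$, and so improves the estimate $b_C=B+O(\sqrt C)$ of [1] to $b_C=B+O(C)$.

A complete version of that outline would need one further step. For the squared hinge loss, its formula for $b_C$ presupposes that all samples are support vectors, and this fact is later deduced from the formula. A proof starting from the closed form of ridge regression must likewise show separately that the hinge is inactive. Here the question does not arise, because (5) holds on both sides of the hinge and (6) holds for every $(f,b)$.

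The ingredients are familiar from convex analysis: $d$ is a Bregman divergence of the loss [8], and $R-K$ is a duality gap. The proof needs neither interpretation. It uses optimality only through $R[f_{H,C},b_C]\le R[Ch,B]$, so Theorem 1 holds equally for any approximate solver that does at least as well as this explicit centroid machine.

---

¹ Minimisers exist. Projecting $f$ onto the span of the $k(\mathbf x_i,\cdot)$ preserves every $f(\mathbf x_i)$ and does not increase $\|f\|$, so each problem is a continuous one in finite dimensions. Its sublevel sets are bounded: the regulariser bounds $f$ and any penalised bias, and for $|B|<1$ the losses of the two classes bound a free bias from opposite sides.
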